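# A CUBE-ROOT LAW FOR THE SAFEGUARDED SELF-ADAPTIVE METHOD FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive viscosity algorithm of Zhang, Guan and Yang has a safeguard $\varepsilon_n>0$ in the denominator of its step size. We show that this safeguard governs the rate of convergence when the fixed point of the viscosity map is infeasible. Let $\alpha_n$ be the viscosity weights and $\rho_n$ the relaxation parameters. Suppose that $\varepsilon_n/\alpha_n^2\to\infty$, that the parameters vary slowly, that the constraints are given by distance functions or by smooth functions taking a negative value, and that a Lagrange multiplier exists. Then the residual of the unperturbed method is asymptotic to $(2m\alpha_n\varepsilon_n/\rho_n)^{1/3}$, where $m$ is the least norm of a multiplier, and the rescaled residual vectors converge strongly to that multiplier. No error bound is assumed. For a fixed safeguard, nonnegative inertial coefficients bounded away from one do not change this law on any convergent run. The threshold $\alpha_n^2$ is sharp. Under Slater's condition we also find the order of the residual for nonsmooth constraints.

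*2020 Mathematics Subject Classification.* 90C25, 47J25, 65K10.

*Key words and phrases.* Split feasibility problem with multiple output sets, self-adaptive step size, exact convergence rate, Lagrange multiplier, inertial term.

## 1. Introduction

Let $H,H_1,\dots,H_r$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $C_i\subset H$ and $Q_j\subset H_j$ be nonempty closed convex sets. The split feasibility problem with multiple output sets asks for a point of
$$S=\bigcap_{i=1}^tC_i\cap\bigcap_{j=1}^rA_j^{-1}(Q_j).\tag{1.1}$$
For $t=r=1$ this is the problem of Censor and Elfving [7], for which Byrne [6] devised the CQ algorithm. The case $t=1$ was introduced in [13], and the general case in [17].

Suppose that $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ for convex functions $c_i,q_j$. Following Yang [16], one replaces these sets at the $n$th step by
$$\begin{aligned}C_i^n&=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},&&\xi_i^n\in\partial c_i(x_n),\\ Q_j^n&=\{y:q_j(A_jx_n)+\langle\zeta_j^n,y-A_jx_n\rangle\le0\},&&\zeta_j^n\in\partial q_j(A_jx_n).\end{aligned}$$
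For positive weights $l_i,\lambda_j$ with sum one, put
$$f_n(x)=\frac12\sum_il_i\operatorname{dist}(x,C_i^n)^2+\frac12\sum_j\lambda_j\operatorname{dist}(A_jx,Q_j^n)^2.$$

In 2024, Zhang, Guan and Yang [17] combined this relaxation with viscosity approximation [11]:
$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\big(y_n-\tau_n\nabla f_n(y_n)\big).\tag{1.2}$$
Here $g:H\to H$ is a contraction with coefficient $c\in[0,1)$, and $e_n$ is a perturbation. Their first algorithm uses prescribed step sizes. Their second uses
$$\tau_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\varepsilon_n}.\tag{1.3}$$
This is the Polyak-type rule [12] of López et al. [10], with a number $\varepsilon_n>0$ added to the denominator; see also [8]. We call $\varepsilon_n$ the *safeguard*. Both algorithms converge strongly to the point $z=P_Sg(z)$, and the only condition that [17] imposes on the safeguard is boundedness.

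The experiments in [17] take $\varepsilon_n=0.1$ and measure, with equal weights,
$$\mathrm{TOL}_n=\sum_il_i\operatorname{dist}(x_n,C_i)^2+\sum_j\lambda_j\operatorname{dist}(A_jx_n,Q_j)^2.$$
They favour the rule (1.3), and the authors suggest alternated or two-step inertia for further acceleration. This leads us to ask:

*What does the safeguard cost, and does it give anything in return?*

We answer this when $g(z)\ne z$, that is, when the fixed point of $g$ does not already solve (1.1). Let $m$ be the least norm of a Lagrange multiplier at $z$ (Definition 2.1).

1. Suppose that $m<\infty$, that $\varepsilon_n/\alpha_n^2\to\infty$, that the parameters vary slowly, and that the half-spaces are accurate to second order. For a class of inertial and small perturbations, every run converging to $z$ satisfies
$$\mathrm{TOL}_n\sim\Big(\frac{2m\,\alpha_n\varepsilon_n}{\rho_n}\Big)^{2/3}.\tag{1.4}$$
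Moreover, the iteration produces the least-norm multiplier as a strong limit (Theorem 3.4).
2. The lower bound in (1.4), taken as an upper limit at the points $y_n$, needs neither smoothness nor slow variation. It holds on convergent runs with alternated inertia or constant two-step inertia. If there is no multiplier, the order (1.4) is not attained (Theorem 3.3).
3. Under Slater's condition and a mild variation condition, with arbitrary subgradients and the perturbations of [17], $\mathrm{TOL}_n$ has order $\max\{\alpha_n^2,(\alpha_n\varepsilon_n)^{2/3}\}$ in the sense of upper limits. Prescribed step sizes give order $\alpha_n^2$ (Theorem 3.5).
4. If $\varepsilon_n=O(\alpha_n^2)$ and $e_n=0$, then (1.4) fails on every problem, and the multiplier estimates diverge on a linear problem in the plane (Theorems 3.3 and 3.6).

Thus a fixed safeguard cubes the order of the number of iterations, and in return it stabilizes the multiplier estimates.

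Rates for anchored iterations with a fixed nonexpansive operator are known from [9, 15]. The closest work is that of Barros, Guigues, Behling and Santos [3]. In finite dimensions, they prove upper bounds for Halpern iterations under a Hölder error bound and a uniform quadratic decrease condition. With a linear error bound they obtain $\operatorname{dist}(x_n,S)=O(\alpha_n)$ and $\|x_n-z\|=O(\sqrt{\alpha_n})$. A fixed safeguard violates their decrease condition, although the upper bound in Theorem 3.5 rests on a scalar recursion of their type. Rates for diagonal gradient methods under growth conditions are given in [5], with an energy that combines a function value and a squared distance, as ours does. It is also known that penalty methods can select a particular multiplier; see [1]. To our knowledge, neither (1.4) nor the threshold $\alpha_n^2$ has appeared before.

The exponent in (1.4) is easy to guess. Near $S$, the correction $\tau_n\nabla f_n$ is cubic in the residual, and it must balance a viscosity term of size $\alpha_n$. The difficulty is to obtain the constant for the last iterate without an error bound, since neither $I-g$ nor this correction need be a gradient.

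Section 2 collects notation and lemmas. Section 3 contains the theorems, Section 4 their consequences for common parameter choices, and Section 5 two examples.

## 2. Preliminaries

We use standard facts on projections and cones from [4]. Give $\mathcal H=H^t\times H_1\times\dots\times H_r$ the inner product with weights $l_i,\lambda_j$. Put
$$Bx=(x,\dots,x,A_1x,\dots,A_rx),\qquad D=\prod_iC_i\times\prod_jQ_j,\qquad D^n=\prod_iC_i^n\times\prod_jQ_j^n,$$
$$R(x)=(I-P_D)Bx,\qquad R_n=(I-P_{D^n})By_n.$$
Then $\mathrm{TOL}_n=\|R(x_n)\|^2$, $f_n(y_n)=\frac12\|R_n\|^2$ and $\nabla f_n(y_n)=B^*R_n$. The map $R$ is $\|B\|$-Lipschitz, and $\frac12\|R\|^2$ has gradient $B^*R$. Since $D\subset D^n$,
$$\langle R_n,By_n-d\rangle\ge\|R_n\|^2\quad(d\in D),\qquad\|R_n\|\le\|R(y_n)\|\le\|B\|\operatorname{dist}(y_n,S).\tag{2.1}$$
Throughout, $z=P_Sg(z)$, $v=g(z)-z$ and $\Delta_n=x_n-x_{n-1}$.

**Definition 2.1.** The set of *Lagrange multipliers* at $z$ is
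$$M=\{\mu\in N_D(Bz):B^*\mu=v\},$$
where $N_D$ is the normal cone. Put $m=\inf_{\mu\in M}\|\mu\|$, with $m=\infty$ if $M=\emptyset$. If $M\neq\emptyset$, its element of least norm is denoted by $\mu^\dagger$.

If $v\ne0$, then $m>0$. *Slater's condition* means that some $\hat x$ satisfies $c_i(\hat x)<0$ and $q_j(A_j\hat x)<0$ for all $i,j$. For continuous convex $c_i,q_j$ it gives $B\hat x\in\operatorname{int}D$, and hence $M\ne\emptyset$.

**Lemma 2.2.** *If $0<a<m<\infty$, there is $w\in H$ such that $\lim_{\delta\downarrow0}\|R(z+\delta w)\|/\delta=1$ and $\langle v,w\rangle>a$.*

*Proof.* Let $N=N_D(Bz)$, and let $T$ be its polar cone. The sets $(D-Bz)/\delta$ increase as $\delta\downarrow0$, and their union is dense in $T$. So the limit equals
$$\operatorname{dist}(Bw,T)=\sup\{\langle\mu,Bw\rangle:\mu\in N,\ \|\mu\|\le1\}.$$
The weakly compact convex set $\{B^*\mu:\mu\in N,\ \|\mu\|\le a\}$ does not contain $v$. Separation gives $w$ with $\langle v,w\rangle>a\operatorname{dist}(Bw,T)$. Also $\langle v,w\rangle=\langle\mu^\dagger,Bw\rangle\le m\operatorname{dist}(Bw,T)$. Hence this distance is positive, and we may rescale $w$ to make it one. □

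**Lemma 2.3.** *Let $x_n\to z$. Suppose that each $c_i$ and each $q_j$ is of one of the following kinds:*

(a) *it is the distance function of its set;*

(b) *it takes a negative value, and it has a Lipschitz gradient near $z$ (respectively $A_jz$).*

*Then*
$$\|P_{D^n}Bx_n-P_DBx_n\|=O(\|R(x_n)\|^2).\tag{2.2}$$

*Proof.* It suffices to consider one set $C_i$ and indices with $x_n\notin C_i$. Let $u=P_{C_i}x_n$ and $d=\|x_n-u\|$. In case (a), $\xi_i^n=(x_n-u)/d$, so $P_{C_i^n}x_n=u$.

In case (b), we may assume $c_i(z)=0$, and then $\nabla c_i(z)\ne0$. For large $n$,
$$x_n-u=d\frac{\nabla c_i(u)}{\|\nabla c_i(u)\|},\quad c_i(x_n)=d\|\nabla c_i(u)\|+O(d^2),\quad\nabla c_i(x_n)=\nabla c_i(u)+O(d).$$
Therefore $x_n-P_{C_i^n}x_n=c_i(x_n)\nabla c_i(x_n)/\|\nabla c_i(x_n)\|^2=x_n-u+O(d^2)$. □

The weights in the next lemma are those of Attouch and Cabot [2].

**Lemma 2.4.** *Let $0\le\beta_n\le\beta<1$ and $b=1/(1-\beta)$. Put*
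$$\omega_n=1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots,\qquad\tilde x_n=x_n+\beta_n\omega_n\Delta_n,\qquad F_n=\Delta_{n+1}-\beta_n\Delta_n.$$
*Then $1\le\omega_n\le b$, $\ \tilde x_{n+1}=\tilde x_n+\omega_nF_n$, and $\|\Delta_{n+1}\|^2\le\beta\|\Delta_n\|^2+b\|F_n\|^2$.*

*Proof.* Use $\omega_n=1+\beta_{n+1}\omega_{n+1}$ and the convexity of the square. □

## 3. Main results

We keep the standing assumptions of [17].

(A1) $S\neq\emptyset$.

(A2) The functions $c_i,q_j$ are real-valued, convex and weakly lower semicontinuous.

(A3) Their subdifferentials are bounded on bounded sets.

**Algorithm 1** is (1.2) with
$$0<\inf\tau_n\le\sup\tau_n<\min\Big\{\frac1{t\max l_i},\ \frac1{r\max\|A_j\|^2\max\lambda_j}\Big\}.$$

**Algorithm 2** is (1.2)–(1.3) with $\inf\rho_n(4-\rho_n)>0$ and with $\{\varepsilon_n\}$ positive and bounded.

In both algorithms $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

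**Theorem 3.1** ([17, Theorems 3.1 and 3.2]). *If $\sum\|e_n\|<\infty$ and $\|e_n\|=o(\alpha_n)$, then both algorithms converge strongly to $z$.*

Define the *multiplier estimates* $\mu_n=\tau_nR_n/\alpha_n$. Then (1.2) becomes
$$\Delta_{n+1}=e_n+\alpha_n\big[g(y_n)-y_n-(1-\alpha_n)B^*\mu_n\big].\tag{3.1}$$
For Algorithm 2, put
$$\delta_n=\Big(\frac{2\alpha_n\varepsilon_n}{\rho_n}\Big)^{1/3},\qquad\kappa_n=\frac{\delta_n^2}{\varepsilon_n}=\Big(\frac{4\alpha_n^2}{\rho_n^2\varepsilon_n}\Big)^{1/3},\qquad p_n=\frac{R_n}{\delta_n}.$$
Then $\delta_n\to0$, $\alpha_n/\delta_n=\rho_n\kappa_n/2$, and
$$\mu_n=\frac{\|p_n\|^2p_n}{1+\kappa_n\|B^*p_n\|^2}.\tag{3.2}$$

Our lower bound allows either of two kinds of perturbation.

(P1) $e_n\to0$ and $\|\sum_{k\le n}e_k\|=o(\sum_{k\le n}\alpha_k)$.

(P2) $e_n=\beta_n\Delta_n+o(\alpha_n)$, where $0\le\beta_n\le\beta<1$.

**Lemma 3.2.** *In either algorithm, let $x_n\to z$ and assume* (P1) *or* (P2). *Put $\omega_n=1$ in the first case, and take $\omega_n$ from Lemma 2.4 in the second. Let $\bar\mu_n$ be the mean of $\mu_1,\dots,\mu_n$ with weights $\omega_k\alpha_k(1-\alpha_k)$. Then $B^*\bar\mu_n\to v$. If $\{\mu_n\}$ is bounded, every weak cluster point of $\{\bar\mu_n\}$ lies in $M$.*

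*Proof.* Multiply (3.1) by $\omega_n$ and sum, using Lemma 2.4 in the second case. Since $\{x_n\}$ and $\{\tilde x_n\}$ are bounded,
$$\sum_{k\le n}\omega_k\alpha_k\big[g(y_k)-y_k-(1-\alpha_k)B^*\mu_k\big]=o\Big(\sum_{k\le n}\alpha_k\Big).$$
The first claim follows because $y_k\to z$. For $d\in D$, (2.1) gives $\langle\mu_k,d-Bz\rangle\le\|\mu_k\|\,\|B(y_k-z)\|$. This tends to zero when $\{\mu_k\}$ is bounded, which proves the second claim. □

**Theorem 3.3.** *Let Algorithm 2 converge to $z$, let $v\ne0$, and assume* (P1) *or* (P2). *Put $\Gamma=\limsup\|R(y_n)\|/\delta_n$ and $\kappa=\liminf\kappa_n$. Then $\Gamma\ge m^{1/3}$; in particular, $\Gamma=\infty$ if $M=\emptyset$. If $\Gamma<\infty$, then*
$$\Gamma^4\ge m\Gamma+\kappa\|v\|^2.$$
*Hence $\Gamma>m^{1/3}$ whenever $m<\infty$ and $\varepsilon_n=O(\alpha_n^2)$.*

*Proof.* Let $\Gamma<a<\infty$, and let $\kappa'\ge0$ satisfy $\kappa'\le\kappa_n$ for large $n$. By (2.1), $\|p_n\|\le a$ for large $n$. By (3.2), $\|B^*\mu_n\|^2\le a\|\mu_n\|\|B^*p_n\|^2$. Therefore
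$$\|\mu_n\|+\frac{\kappa'}a\|B^*\mu_n\|^2\le\|\mu_n\|\big(1+\kappa_n\|B^*p_n\|^2\big)=\|p_n\|^3\le a^3.$$
The left side is a continuous convex function of $\mu_n$. So the same bound holds at a weak cluster point of $\{\bar\mu_n\}$, which lies in $M$ by Lemma 3.2. Thus $m+\kappa'\|v\|^2/a\le a^3$. Let $a\downarrow\Gamma$ and $\kappa'\to\kappa$. □

We now show that this bound is attained along the whole sequence.

**Theorem 3.4.** *Let Algorithm 2 converge to $z$, with $v\ne0$ and $M\ne\emptyset$. Assume the following.*

(H1) $\varepsilon_n/\alpha_n^2\to\infty$.

(H2) *The ratios $\alpha_{n+1}/\alpha_n$, $\rho_{n+1}/\rho_n$ and $\varepsilon_{n+1}/\varepsilon_n$ are $1+O(\alpha_n)$, and*
$$\limsup_{n\to\infty}\frac{\delta_n-\delta_{n+1}}{\alpha_n\delta_n}<2(1-c).$$

(H3) *The half-spaces satisfy* (2.2).

(H4) *$e_n=\beta_n\Delta_n+e_n'$, where $\|e_n'\|=o(\alpha_n\sqrt{\delta_n})$ and $0\le\beta_n\le\beta<1$ for large $n$. Moreover, either $\inf\varepsilon_n>0$ or $\limsup\rho_n<4(1-\beta)^3$.*

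*Then, with strong convergence in $\mathcal H$,*
$$\frac{R(x_n)}{\delta_n}\to\frac{\mu^\dagger}{m^{2/3}},\qquad\mu_n\to\mu^\dagger,\qquad\|x_n-z\|=o(\sqrt{\delta_n}).$$
*In particular,* (1.4) *holds.*

If $\beta_n\to0$, the last requirement in (H4) holds automatically for a small enough $\beta$.

*Proof.* Translate so that $z=0$; then $0\in D$ and $v=g(0)$. All estimates below are for large $n$. We use the notation of Lemma 2.4.

By (H1), $\kappa_n\to0$ and $\alpha_n=o(\delta_n)$. By (H2), $\delta_{n+1}-\delta_n=O(\alpha_n\delta_n)$ and $\kappa_{n+1}-\kappa_n=o(\alpha_n)$. Fix $0<\gamma_0<\gamma<2(1-c)$ such that $\delta_{n+1}\ge(1-\gamma_0\alpha_n)\delta_n$.

The map $\eta(x)=g(x)-x-v$ is $2$-Lipschitz, and it satisfies $\eta(0)=0$ and $\langle\eta(x),x\rangle\le-(1-c)\|x\|^2$. By (3.1),
$$F_n=e_n'+\alpha_n\big(v+\eta(y_n)\big)-(1-\alpha_n)\tau_nB^*R_n.\tag{3.3}$$
Put
$$\bar p_n=\frac{R(x_n)}{\delta_n},\qquad\pi_n=-\langle\mu^\dagger,P_DBx_n\rangle\ge0,\qquad E_n=\frac{\|\Delta_n\|^2}{\alpha_n},$$
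$$Z_n=\|\bar p_n\|^2+\frac{\|x_n\|^2+\pi_n+E_n}{\delta_n}.$$
The identity $B^*\mu^\dagger=v$ and (H3) give, respectively,
$$\langle v,x_n\rangle=\delta_n\langle\mu^\dagger,\bar p_n\rangle-\pi_n,\qquad\|R_n-R(x_n)\|\le\|B\|\|e_n\|+O(\|R(x_n)\|^2).\tag{3.4}$$

*Step 1: $\liminf Z_n<\infty$.* For a small $\chi>0$, let
$$U_n=\|\tilde x_n\|^2+(\beta^2b^2+\chi)\|\Delta_n\|^2.$$
We have $\|\tilde x_n-y_n\|\le\beta^2b\|\Delta_n\|+\|e_n'\|$. Hence
$$2\langle F_n,\tilde x_n-y_n\rangle\le(\beta^2b^2+\chi)\|F_n\|^2+\beta^2\|\Delta_n\|^2+\|e_n'\|^2/\chi.$$
Since $b+\beta^2b^2+\beta^2b^3=b^3-b^2+1\le b^3$, Lemma 2.4 now yields
$$U_{n+1}-U_n\le\omega_n\big[2\langle F_n,y_n\rangle+(b^3+2b\chi)\|F_n\|^2\big]-\frac\chi b\|\Delta_n\|^2+O(\alpha_n^2).\tag{3.5}$$

Write $\tau_n\|B^*R_n\|^2=\Lambda_n\|R_n\|^2$, where
$$\Lambda_n=\frac{\rho_n}2\,\frac{\|B^*R_n\|^2}{\|B^*R_n\|^2+\varepsilon_n}.$$
Since $R_n\to0$, either alternative in (H4) gives $\limsup\Lambda_n<2/b^3$. By (3.3) and (2.1),
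$$\begin{aligned}\|F_n\|^2&\le(1+\chi)\Lambda_n\tau_n\|R_n\|^2+O(\alpha_n^2),\\ \langle F_n,y_n\rangle&\le\alpha_n\langle v,y_n\rangle-(1-c)\alpha_n\|y_n\|^2-(1-\alpha_n)\tau_n\|R_n\|^2+o(\alpha_n)(\delta_n+\|y_n\|^2).\end{aligned}$$
Fix $\gamma_1\in(\gamma,2(1-c))$ and take $\chi$ small. Then (3.5) gives, for some $k>0$,
$$U_{n+1}-U_n\le-\gamma_1\alpha_n\|y_n\|^2-k\tau_n\|R_n\|^2-k\|\Delta_n\|^2+2\omega_n\alpha_n\langle v,y_n\rangle+O(\alpha_n\delta_n).\tag{3.6}$$

If $\|p_n\|\ge1$, then $\tau_n\ge\alpha_n/(2\delta_n)$ by (3.2). Also, $\|R(x_n)\|\le2\|R_n\|+2\|B\|\|e_n\|$ by (3.4), and $\|e_n\|\le\|\Delta_n\|+\alpha_n$. Consequently
$$\begin{aligned}\tau_n\|R_n\|^2&\ge\tfrac12\alpha_n\delta_n(\|p_n\|^2-1)\ge\tfrac1{16}\alpha_n\delta_n\|\bar p_n\|^2-o(\|\Delta_n\|^2)-O(\alpha_n\delta_n),\\ \langle v,y_n\rangle&\le m\delta_n\|\bar p_n\|-\pi_n+\|v\|(\|\Delta_n\|+\alpha_n).\end{aligned}$$
For small $k'>0$ we also have $\gamma U_n+k'\|x_n\|^2\le\gamma_1\|y_n\|^2+O(\|\Delta_n\|^2+\alpha_n^2)$. Insert these three estimates in (3.6), and absorb the terms linear in $\|\bar p_n\|$ and $\|\Delta_n\|$ by Young's inequality. After decreasing $k'$, we obtain a constant $K'$ such that
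$$U_{n+1}\le(1-\gamma\alpha_n)U_n-\alpha_n\delta_n(k'Z_n-K').$$
If $Z_n\to\infty$, it follows that $U_{n+1}/\delta_{n+1}\le U_n/\delta_n-\alpha_n$ eventually. This is impossible because $U_n\ge0$ and $\sum\alpha_n=\infty$.

*Step 2: a corrected potential.* Let $\phi(p)=\|p\|^4/4$ and $p^\dagger=m^{-2/3}\mu^\dagger$. Then $\nabla\phi(p^\dagger)=\mu^\dagger$ and $4\phi(p^\dagger)=m^{4/3}$. By (3.4),
$$\begin{aligned}\Psi_n&:=\phi(\bar p_n)-\frac{\langle v,x_n\rangle}{\delta_n}+3\phi(p^\dagger)\\&=\phi(\bar p_n)-\phi(p^\dagger)-\langle\mu^\dagger,\bar p_n-p^\dagger\rangle+\frac{\pi_n}{\delta_n}\\&=\tfrac14\big(\|\bar p_n\|^2-\|p^\dagger\|^2\big)^2+\tfrac12m^{2/3}\|\bar p_n-p^\dagger\|^2+\frac{\pi_n}{\delta_n}.\end{aligned}\tag{3.7}$$
In particular, $\Psi_n\ge0$ and
$$|\phi(\bar p_n)-\phi(p^\dagger)|\le\Psi_n+m^{2/3}\sqrt{2\Psi_n}.\tag{3.8}$$

The denominator in (3.2) may approach one too slowly to be treated as an error, so we build it into the potential. Let $s_0=(\|v\|/(2\|B\|))^{2/3}$. For $s\ge0$, define $a_n(s)\in[\frac12,1]$ by
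$$a_n(s)\big(1-a_n(s)\big)=\frac{\kappa_n\|v\|^2}{\max\{s,s_0\}^2}.$$
The functions $a_n$ are uniformly Lipschitz. Uniformly in $s$, we have $a_n=1-O(\kappa_n)$ and $a_{n+1}-a_n=o(\alpha_n)$. Put
$$\phi_n(p)=\frac12\int_0^{\|p\|^2}s\,a_n(s)\,ds,\qquad\Phi_n(x)=\delta_n\phi_n\Big(\frac{R(x)}{\delta_n}\Big)-\langle v,x\rangle+3\delta_n\phi(p^\dagger).$$
Then $\phi/2\le\phi_n\le\phi$, and
$$\nabla\phi_n(p)=a_n(\|p\|^2)\|p\|^2p,\qquad\nabla\Phi_n(x)=B^*\nabla\phi_n\big(R(x)/\delta_n\big)-v.$$

Fix a small $\theta>0$. By Lemma 2.2, choose $w$ with
$$\lim_{\delta\downarrow0}\frac{\|R(\delta w)\|}\delta=\|p^\dagger\|,\qquad\langle v,w\rangle\ge4\phi(p^\dagger)-\theta^2.\tag{3.9}$$
With $\nu=(1-\beta)/4$, define
$$W_n=\tfrac12\|\tilde x_n-\delta_nw\|^2,\qquad G_n=\Phi_n(x_n)+\Big(\frac\beta2+\nu\Big)E_n,\qquad V_n=W_n+\theta G_n.$$

In Steps 3–5 we fix an arbitrary $K$ and consider only indices with $Z_n\le K$. The symbols $O$ and $o$ may depend on $K,\theta,w$. The named constants do not.

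*Step 3: the decrease of $W_n$.* At these indices, $x_n=O(\sqrt{\delta_n})$ and $\Delta_n=O(\sqrt{\alpha_n\delta_n})=o(\delta_n)$. Hence $e_n=o(\delta_n)$, and (3.4) gives
$$\|p_n-\bar p_n\|=O(\|e_n\|/\delta_n+\delta_n)=o(1).\tag{3.10}$$
Thus $p_n$ and $\mu_n$ are bounded, and (3.3) becomes
$$F_n=\alpha_n\big(v+\eta(x_n)-B^*\mu_n\big)+o(\alpha_n\sqrt{\delta_n}).\tag{3.11}$$
In particular, $F_n=O(\alpha_n)$ and $\Delta_{n+1}=o(\delta_n)$. We also have $\tilde x_n-y_n=o(\delta_n)$ and $2W_n=\|x_n\|^2+o(\delta_n)$. Expanding the square, we find
$$W_{n+1}-W_n=\omega_n\langle F_n,y_n-\delta_nw\rangle+o(\alpha_n\delta_n).$$

The vector $\mu_n$ is a nonnegative multiple of $R_n$, and $\|\mu_n\|=\|\bar p_n\|^3+o(1)$. Apply (2.1) with $d=P_D(\delta_nBw)$ and use (3.9):
$$\begin{aligned}\langle B^*\mu_n,y_n-\delta_nw\rangle&\ge\|\mu_n\|\big(\|R_n\|-\|R(\delta_nw)\|\big)\\&=\delta_n\|\bar p_n\|^3\big(\|\bar p_n\|-\|p^\dagger\|\big)+o(\delta_n)\\&\ge\delta_n\big(\phi(\bar p_n)-\phi(p^\dagger)\big)+o(\delta_n).\end{aligned}$$
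The last line uses the convexity of $s\mapsto s^4/4$. By (3.9) and the definition of $\Psi_n$,
$$\langle B^*\mu_n-v,y_n-\delta_nw\rangle\ge\delta_n(\Psi_n-\theta^2)+o(\delta_n).$$
Moreover, $\langle\eta(x_n),y_n-\delta_nw\rangle\le-2(1-c)W_n+o(\delta_n)$. Since $1\le\omega_n\le b$, (3.11) gives
$$W_{n+1}-W_n\le-2(1-c)\alpha_nW_n-\alpha_n\delta_n\Psi_n+b\theta^2\alpha_n\delta_n+o(\alpha_n\delta_n).\tag{3.12}$$

*Step 4: the decrease of $G_n$.* We claim that
$$\|\mu_n-\nabla\phi_n(p_n)\|=O(\kappa_n)\,\|B^*\mu_n-v\|.\tag{3.13}$$
Write $s=\|p_n\|^2$, $a=a_n(s)$ and $\vartheta=(1+\kappa_n\|B^*p_n\|^2)^{-1}$. Then $\mu_n-\nabla\phi_n(p_n)=(\vartheta-a)sp_n$, and both $\vartheta$ and $a$ are $1-O(\kappa_n)$.

If $s<s_0$, then $\|B^*\mu_n\|\le\|B\|s^{3/2}\le\|v\|/2$. So $\|B^*\mu_n-v\|\ge\|v\|/2$, and (3.13) follows. If $s\ge s_0$, the identity $s^2\vartheta(1-\vartheta)=\kappa_n\|B^*\mu_n\|^2$ gives
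$$(\vartheta-a)(1-\vartheta-a)=\frac{\kappa_n}{s^2}\big(\|B^*\mu_n\|^2-\|v\|^2\big).$$
Here $1-\vartheta-a\to-1$ and $\mu_n$ is bounded, so (3.13) follows again.

By (3.11), $\alpha_n\|B^*\mu_n-v\|=O(\|\Delta_n\|+\|\Delta_{n+1}\|+\alpha_n\sqrt{\delta_n})$. By (3.10),
$$\alpha_n\|\nabla\phi_n(p_n)-\nabla\phi_n(\bar p_n)\|=o(\|e_n\|)+O(\alpha_n\delta_n).$$
Combining these estimates with (3.11) and (3.13), we obtain
$$\alpha_n\nabla\Phi_n(x_n)=-\Delta_{n+1}+\beta_n\Delta_n+\alpha_n\eta(x_n)+o\big(\|\Delta_n\|+\|\Delta_{n+1}\|+\alpha_n\sqrt{\delta_n}\big).$$
On the segment $[x_n,x_{n+1}]$ we have $R=O(\delta_n)$. So $\nabla\Phi_n$ has Lipschitz constant $O(1/\delta_n)=o(1/\alpha_n)$ there. Taking the inner product of the last identity with $\Delta_{n+1}/\alpha_n$ therefore gives
$$\begin{aligned}\Phi_n(x_{n+1})-\Phi_n(x_n)\le{}&-E_{n+1}+\frac\beta2(E_n+E_{n+1})+\nu E_{n+1}+\frac{\alpha_n}\nu\|x_n\|^2\\&+o(E_n+E_{n+1}+\alpha_n\delta_n).\end{aligned}\tag{3.14}$$

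It remains to change the index of $\Phi_n$. Replacing $\phi_n$ by $\phi_{n+1}$ costs $o(\alpha_n\delta_n)$. For $\delta$ between $\delta_n$ and $\delta_{n+1}$, the point $p=R(x_{n+1})/\delta$ equals $\bar p_n+o(1)$, and
$$\frac d{d\delta}\Big[\delta\phi_n\Big(\frac{R(x_{n+1})}\delta\Big)\Big]=\phi_n(p)-\langle\nabla\phi_n(p),p\rangle=-3\phi(\bar p_n)+o(1).$$
Hence, by (3.8),
$$\begin{aligned}\Phi_{n+1}(x_{n+1})-\Phi_n(x_{n+1})&=3(\delta_{n+1}-\delta_n)\big(\phi(p^\dagger)-\phi(\bar p_n)\big)+o(\alpha_n\delta_n)\\&\le L\alpha_n\delta_n\big(\Psi_n+\sqrt{\Psi_n}\big)+o(\alpha_n\delta_n),\end{aligned}$$
where $L$ depends only on $m$ and the constants in (H2). Add this to (3.14) and use $1-\beta=4\nu$:
$$G_{n+1}-G_n\le-\frac\nu2E_n+\frac2\nu\alpha_nW_n+L\alpha_n\delta_n\big(\Psi_n+\sqrt{\Psi_n}\big)+o(\alpha_n\delta_n).\tag{3.15}$$

*Step 5: a contraction.* Take $\theta$ so small that $2(1-c)-2\theta/\nu\ge\gamma$ and $\frac34-\theta L\ge\gamma\theta$. Note that $\theta L\sqrt{\Psi_n}\le\Psi_n/4+\theta^2L^2$ and
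$$V_n=W_n+\theta\delta_n\Psi_n+\theta\Big(\frac\beta2+\nu\Big)E_n+o(\delta_n).\tag{3.16}$$
With $L_1=b+L^2+1$, inequalities (3.12) and (3.15) give
$$V_{n+1}\le(1-\gamma\alpha_n)V_n+L_1\theta^2\alpha_n\delta_n.$$
So $X_n=\max\{V_n,0\}/\delta_n$ satisfies
$$X_{n+1}\le\big(1-(\gamma-\gamma_0)\alpha_n\big)X_n+2L_1\theta^2\alpha_n\tag{3.17}$$
for all sufficiently large $n$ with $Z_n\le K$.

*Step 6: conclusion.* A bound on $Z_n$ gives a bound on $X_n$. Conversely, at every large index,
$$X_n\ge\frac{W_n}{\delta_n}+\theta\Big(\frac18\|\bar p_n\|^4-m\|\bar p_n\|+\frac{\pi_n+\nu E_n}{\delta_n}\Big),$$
so a bound on $X_n$ gives a bound on $Z_n$.

Put $L_2=2L_1/(\gamma-\gamma_0)$. By Step 1, there is $X\ge L_2\theta^2$ such that $X_n\le X$ infinitely often. Choose $K$ so that $X_n\le X$ implies $Z_n\le K$. For large $n$, (3.17) shows that $X_n\le X$ implies $X_{n+1}\le X$. Hence (3.17) holds for all large $n$, and $\limsup X_n\le L_2\theta^2$. By (3.16),
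$$\limsup\frac{\|x_n\|^2}{2\delta_n}\le L_2\theta^2,\qquad\limsup\Psi_n\le L_2\theta.$$
The two upper limits and $L_2$ are independent of $\theta$, so both upper limits vanish. Now (3.7) gives $\bar p_n\to p^\dagger$. Finally, (3.10) and (3.2) give $\mu_n\to\mu^\dagger$. □

Under Slater's condition, the order of convergence can be found for all safeguards and all choices of subgradients.

**Theorem 3.5.** *Assume Slater's condition, $v\ne0$, $\sum\|e_n\|<\infty$ and $\|e_n\|=o(\alpha_n)$. Let $\sigma_n=\alpha_n$ for Algorithm 1 and $\sigma_n=\max\{\alpha_n,\delta_n\}$ for Algorithm 2. If $\sigma_{n+1}-\sigma_n=o(\alpha_n)$, then*
$$0<\limsup_{n\to\infty}\frac{\mathrm{TOL}_n}{\sigma_n^2}<\infty.$$

*Proof.* By Theorem 3.1, $x_n\to z$. Let $d_n=\operatorname{dist}(x_n,S)$ and $\psi(x)=\max_{i,j}\{c_i(x),q_j(A_jx)\}$. Below, $K$ and $k$ denote positive constants that may change from line to line.

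Moving from $x_n$ towards the Slater point gives Robinson's bound [14], $d_n\le K\max\{\psi(x_n),0\}$. By (A3), $\psi(x_n)\le K\|(I-P_{D^n})Bx_n\|$. Therefore
$$k\,d_n\le\|R(x_n)\|\le\|B\|d_n,\qquad\max\{d_n,\operatorname{dist}(y_n,S)\}\le K(\|R_n\|+\alpha_n).\tag{3.18}$$
It suffices to show that $0<\limsup d_n/\sigma_n<\infty$.

In both algorithms, $\tau_n\|B^*R_n\|^2\le(2-k)\|R_n\|^2$. By (2.1), the point $u_n=y_n-\tau_nB^*R_n$ satisfies
$$\operatorname{dist}(u_n,S)^2\le\operatorname{dist}(y_n,S)^2-k\tau_n\|R_n\|^2.$$
Also $\|x_{n+1}-u_n\|\le K\alpha_n$. Hence $d_{n+1}\le d_n+K\alpha_n$ for every $n$.

Suppose that $\|R_n\|\ge L\sigma_n$, where $L\ge1$. Then (3.18) improves this estimate to
$$d_{n+1}\le d_n-k\tau_n\|R_n\|+K\alpha_n.$$
Moreover, $\tau_n\|R_n\|\ge kL\alpha_n$. This is clear for Algorithm 1, and for Algorithm 2 it follows from
$$\tau_n\|R_n\|\ge\min\Big\{\frac{\rho_n\|R_n\|}{4\|B\|^2},\ \frac{\rho_n\|R_n\|^3}{4\varepsilon_n}\Big\}.$$
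Fix $L$ large, and use (3.18) at the indices where $\|R_n\|<L\sigma_n$. We obtain $L'$ such that
$$d_{n+1}\le\max\{d_n-\alpha_n,\ L'\sigma_n\}.$$
Thus $h_n=\max\{d_n-(L'+1)\sigma_n,0\}$ satisfies $h_{n+1}\le\max\{h_n-\alpha_n/2,0\}$ for large $n$. Since $\sum\alpha_n=\infty$, eventually $h_n=0$. This is the upper bound.

By (2.1), $\|R_n\|^2\le\|B^*R_n\|\operatorname{dist}(y_n,S)$, so $\|B^*\mu_n\|\le2\operatorname{dist}(y_n,S)/\alpha_n$. For Algorithm 2, (3.2) also gives $\|B^*\mu_n\|\le\|B\|^4(\operatorname{dist}(y_n,S)/\delta_n)^3$. If $d_n=o(\sigma_n)$, these bounds imply $B^*\mu_n\to0$, contrary to Lemma 3.2. □

The last theorem shows that the threshold in (H1) is also the right one for the multipliers.

**Theorem 3.6.** *Let the parameters of Algorithm 2 satisfy $\varepsilon_n=O(\alpha_n^2)$, and let $e_n=0$. Then there are a problem in $\mathbb R^2$ whose sets are subspaces given by their distance functions, a constant map $g$, and a starting point such that $v\ne0$, $M$ is a singleton, and $\{\mu_n\}$ does not converge.*

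*Proof.* Write $x=(x',x'')$. Take $t=r=1$, $l_1=\lambda_1=\frac12$, and
$$C_1=\mathbb R\times\{0\},\qquad A_1x=\varsigma x',\qquad Q_1=\{0\},\qquad g\equiv(a,0),\qquad x_1=(0,a).$$
Here $a\in[1,2]$, and $\varsigma>0$ is so small that
$$\varsigma^{-2}\inf\rho_n>24+216\sup(\varepsilon_n/\alpha_n^2).$$
Then $z=0$, $\|v\|=a$, $M=\{\mu^\dagger\}$, $m^2=2a^2/\varsigma^2$, and
$$x''_{n+1}=(1-\alpha_n)(1-\tau_n/2)\,x_n''.\tag{3.19}$$
Each $\tau_n$ is a rational function of $a$ with no real poles, and it vanishes at $a=0$. We can therefore choose $a\in[1,2]$ outside a countable set so that $\tau_n\ne2$ for all $n$. Then $x_n''\ne0$ for all $n$.

By Theorem 3.1, $x_n\to0$. If $\{\mu_n\}$ converges, its limit is $\mu^\dagger$ by Lemma 3.2. The rule (1.3) can be written as
$$\tau_n\|B^*\mu_n\|^2+\frac{\varepsilon_n}{\alpha_n^2}\tau_n^3=\frac{\rho_n}2\|\mu_n\|^2.$$
Since $\|B^*\mu_n\|^2\to a^2\le4$ and $\|\mu_n\|^2\to m^2\ge2/\varsigma^2$, the choice of $\varsigma$ forces $\tau_n>6$ for large $n$. Then (3.19) gives $|x_n''|\to\infty$, a contradiction. □

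**Remark 3.7.** For the perturbations allowed in [17], Theorem 3.1 supplies the convergence assumed in Theorems 3.3 and 3.4. For nonvanishing inertia, convergence is a hypothesis, and we do not claim it. Also, the non-inertial part of the perturbation in (H4) must be $o(\alpha_n\sqrt{\delta_n})$. For general perturbations of size $o(\alpha_n)$ we have proved only Theorems 3.3 and 3.5.

## 4. Corollaries

In this section $v\ne0$, $M\ne\emptyset$, and the constraint functions are as in Lemma 2.3. We take $\rho_n\equiv\rho\in(0,4)$ and $\alpha_n=(n+1)^{-u}$ with $0<u<1$.

### 4.1. The choice of the safeguard

**Corollary 4.1.** *Let $e_n=0$ and $\varepsilon_n=\varepsilon(n+1)^{-s}$, where $\varepsilon>0$ and $s\ge0$.*

(i) *If $s<2u$, then $\mathrm{TOL}_n\sim(2m\varepsilon/\rho)^{2/3}\,n^{-2(u+s)/3}$ and $\mu_n\to\mu^\dagger$.*

(ii) *If $s\ge2u$ and Slater's condition holds, then $0<\limsup n^{2u}\,\mathrm{TOL}_n<\infty$, as for Algorithm 1.*

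*Proof.* Consecutive ratios of the parameters are $1+O(1/n)=1+o(\alpha_n)$. Apply Theorems 3.1, 3.4 and 3.5. □

By Theorem 3.6, no safeguard in this family gives both the order $\alpha_n^2$ and convergent multiplier estimates on all such problems. One can come close to both. With $\varepsilon_n=\alpha_n^2\log(n+1)$ and $e_n=0$, Theorem 3.4 gives
$$\mathrm{TOL}_n\sim(2m/\rho)^{2/3}\,\alpha_n^2(\log n)^{2/3},\qquad\mu_n\to\mu^\dagger.$$
This choice needs neither the norms $\|A_j\|$ nor an error bound.

### 4.2. Alternated and two-step inertia

**Corollary 4.2.** *Let $\varepsilon_n\equiv\varepsilon$, and let Algorithm 2 converge to $z$.*

(i) *If $e_n=\beta_n\Delta_n$ with $0\le\beta_n\le\beta<1$, in particular for constant or alternated inertia, then*
$$n^{2u/3}\,\mathrm{TOL}_n\to(2m\varepsilon/\rho)^{2/3}.$$

(ii) *If $e_n=\beta'\Delta_n+\beta''\Delta_{n-1}$ with any real constants $\beta',\beta''$, then*
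$$\limsup n^{2u/3}\|R(y_n)\|^2\ge(2m\varepsilon/\rho)^{2/3}.$$

*Proof.* Part (i) is a case of Theorem 3.4. In (ii), $e_n\to0$ and the partial sums of $e_n$ are bounded. So (P1) holds, and Theorem 3.3 applies. □

## 5. Examples

**Example 5.1.** The first experiment in [17] uses half-spaces and the parameters
$$\alpha_n=n^{-1/2},\qquad\rho_n=0.3,\qquad\varepsilon_n=0.1,\qquad g(x)=0.7x.$$
Its inertial terms satisfy $0\le\beta_n\le n^{-1.2}$ and $\|e_n\|\le n^{-1.2}$. The origin is almost surely a Slater point of its random data. Hence $z=0$ and $v=0$, so the effect studied here does not arise in that experiment.

Keep all these data, but replace $g$ by any contraction whose fixed point is infeasible. Theorems 3.1, 3.4 and 3.5 then give
$$\mathrm{TOL}_n=O(n^{-1})\ \text{ for Algorithm 1},\qquad\mathrm{TOL}_n\sim(2m/3)^{2/3}\,n^{-1/3}\ \text{ for Algorithm 2}.$$
To keep $\mathrm{TOL}_n$ below a tolerance $\mathrm{tol}\to0$, Algorithm 1 needs $O(\mathrm{tol}^{-1})$ iterations. Algorithm 2 needs asymptotically $(2m/3)^2\,\mathrm{tol}^{-3}$. The ranking observed in [17] is therefore reversed.

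**Example 5.2.** Hypothesis (H3) cannot be omitted from Theorem 3.4. Take $H=\mathbb R^2$, $t=r=1$, $c_1(x',x'')=\max\{x',x''\}$, $q_1\equiv-1$ and $g\equiv(1,1)$. Choose every subgradient of $c_1$ from $\{(1,0),(0,1)\}$. Then $z=0$, and the component of $\mu^\dagger$ belonging to $C_1$ is a positive multiple of $(1,1)$. The corresponding component of $\mu_n$ always lies on a coordinate axis, so $\mu_n\not\to\mu^\dagger$. Slater's condition holds, and Theorem 3.5 still gives the order of $\mathrm{TOL}_n$.
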